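# Long memory removes the zero-speed phase of fractional diffusions with random effects in a regular i.i.d. medium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $dX=(a(X)+\phi)\,dt+dW^H$, where $W^H$ is a fractional Brownian motion and $\phi$ is the value of a random effect. The drift $a$ interpolates bounded i.i.d. variables with a Lipschitz quantile function; it need not be small or symmetric. For every $H>1/2$ we prove that there is a single critical value $\phi_c$ outside of which $X(T)/T$ converges to a nonzero speed, and that this speed is strictly increasing in $\phi$. For $H\le 1/2$ and a nondegenerate medium, the speed vanishes on a whole interval. Hence the usual estimator of the random effects, which ignores $a$, converges to a one-to-one function of the effect precisely when the noise has long memory.

## 1. Introduction

Repeated measurements with long-range dependence are commonly modeled by equations driven by fractional Brownian motion (fBm). This is the centered Gaussian process $W^H$ with $W^H_0=0$ and $E|W^H_t-W^H_s|^2=|t-s|^{2H}$, where $0<H<1$. It has long memory when $H>1/2$.

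Differences between subjects are described by random effects. Nonparametric estimation of their density was studied for Brownian noise in [8]. El Omari, El Maroufy and Fuchs [11] introduced the fractional problem, and [6] continued it with known coefficients. A distinctive feature of [11] is that the state-dependent drift $a$ may be unknown and is left out of the estimator. Their analysis requires $a$ to become negligible along the trajectory. It also assumes $H>1/2$, and they ask what happens for $H<1/2$.

We determine what this estimator measures when $a$ never becomes negligible, because the subjects move through a heterogeneous medium. For Markovian noise the answer is discouraging. Rare adverse stretches of the medium trap the path, and the speed is zero on an interval of values of the bias. This is the zero-speed phase of Solomon [17] and Kesten, Kozlov and Spitzer [15]; see [14] for diffusions. Those results rest on the Markov property and on explicit scale functions, which are unavailable for fBm. Fractional dynamics in random potentials have been simulated [13], but we know of no theorem locating their zero-speed phase.

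Our main result is that **for every $H>1/2$, the zero-speed phase shrinks to at most one point**. It holds for every medium satisfying assumptions $\mathbf A_1$ and $\mathbf A_2$ below, however strong. The threshold $H=1/2$ is exact.

The starting observation is that fBm can force a passage through a stretch of length $L$ with probability $\exp(-CL^{2-2H})$. This alone does not identify a direction of motion, nor does it prevent many small traps from combining into a deep one. We settle the first question by a sharp threshold argument and the second by a recursion on crossing probabilities.

Several ideas come from elsewhere. Finite-size criteria for positive speed are due to [18, 2], and the use of ordered trajectories follows [3]. A sharpness theorem for a dynamic medium appears in [9]. Our threshold argument uses [4, 12] and the averaging device of [1]. The recursion, in which traps merge and lose depth, is related to those in [10, 16].

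Section 2 sets up the model. Section 3 states and proves the main results. Section 4 applies them to the estimators of [11], and Section 5 concludes. Four auxiliary lemmas, used throughout, are proved in Appendix A.

## 2. Model and notation

Consider $N$ subjects satisfying
$$dX^i(t)=\big(a(X^i(t))+\phi_i\big)dt+dW^{H,i}(t),\qquad X^i(0)=0. \tag{1}$$
The medium $a$, the effects and the noises are independent. This is the model of [11] with $b=\sigma=1$, and their estimator of $\phi_i$ is $\widehat\phi_{i,T}=X^i(T)/T$. We assume:

- $\mathbf A_1$: $a(x)=\sum_{k\in\mathbb Z}\omega_k\psi(x-k)$, where $\psi\ge0$ is $C^1$, is supported in $[-1,1]$, and satisfies $\sum_k\psi(x-k)=1$.
- $\mathbf A_2$: $\omega_k=Q(U_k)$, where the $U_k$ are i.i.d. uniform on $[0,1]$ and $Q$ is nondecreasing and Lipschitz.

For example, $\mathbf A_2$ holds for any law on a compact interval whose density is bounded away from zero there.

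Until Section 4 we consider one subject, with a deterministic effect $\phi$ and noise $W$. We write $P,E$ when the medium is frozen, and $\mathbb P,\mathbb E$ for the joint law. Put
$$\gamma=2-2H.$$
Unless stated otherwise, $H>1/2$, so that $0<\gamma<1$. Constants may depend on $H,\psi,Q$ and on a compact interval containing $\phi$. Lengths are rounded to integers where necessary.

**Order.** Let $\Phi_{s,t}(x)$ be the flow of (1). Distinct trajectories never meet. The flow is nondecreasing in $x$, $a$ and $\phi$, and under addition of a nondecreasing function to the noise. Every statement has a *mirror image*, obtained by reflecting space.

**Noise.** We use the representation
$$W_t-W_s=\int_{\mathbb R}\Big(\int_s^t\kappa(r-u)\,dr\Big)dB_u,\qquad \kappa(r)=c_Hr^{H-3/2}\mathbf 1_{r>0},$$
where $B$ is a Brownian motion with increment filtration $(\mathcal F_t)$. Since $\kappa\ge0$, the flow is nondecreasing in the increments of $B$. By Harris's inequality, increasing events are positively correlated, also conditionally on $\mathcal F_t$. The same inequality holds for increasing events of $\omega$.

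Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $Z^R$ be the process with kernel $\kappa(r)\chi(r/R)$, and let $S^R=W-Z^R$. The increments of $Z^R$ after time $t$ are independent of $\mathcal F_{t-R}$, and $S^R$ is smooth. Scaling and the Gaussian tail bound for suprema give
$$P\Big(\sup_{[0,R]}|\dot S^R|>\epsilon\Big)+P\Big(\operatorname*{osc}_{[0,R]}Z^R>\epsilon R\Big)+P\Big(\operatorname*{osc}_{[0,R]}W>\epsilon R\Big)\le Ce^{-c\epsilon^2R^\gamma}. \tag{2}$$

**Crossings.** Let $I$ be an interval with integer endpoints. A *right crossing* of $I$ is a piece of any trajectory going from its left end to its right end. Let $\pi_t^+(I)$ be the $P$-probability that one occurs within $[0,t]$, and define $\pi_t^-(I)$ likewise for left crossings. Set
$$K^\pm(I)=\inf\{u\ge1:\pi^\pm_{e^u}(I)\ge1/2\},$$
and let $m^\pm_\phi(L)$ be the smallest median of $K^\pm([0,L])$.

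The variables $K^\pm(I)$ depend only on $(\omega_k)_{k\in I}$ and increase with $I$. As $\phi$ or $\omega$ increases, $K^+$ decreases and $K^-$ increases. No trajectory can remain in the interior of $I$ throughout a crossing of $I$.

## 3. Main results

**Theorem 3.1.** *Assume $\mathbf A_1$, $\mathbf A_2$ and $H>1/2$. There are a deterministic $\phi_c\in\mathbb R$ and a continuous, strictly increasing function $v$ on $\mathbb R\setminus\{\phi_c\}$ such that, for every $\phi\ne\phi_c$,*
$$\mathbb E\Big|\frac{X(T)}T-v(\phi)\Big|\longrightarrow0,\qquad (\phi-\phi_c)\,v(\phi)>0 .$$

**Theorem 3.2.** *Assume $\mathbf A_1$, $\mathbf A_2$, $H\le1/2$, and that $\omega_0$ is not constant. Then $X(T)/T\to0$ in probability for every $\phi$ in the nonempty interval*
$$\mathcal J_H=\begin{cases}\big(-Q(1),-Q(0)\big),&H<1/2,\\[2pt] \big(-\tfrac12\log\mathbb Ee^{2\omega_0},\ \tfrac12\log\mathbb Ee^{-2\omega_0}\big),&H=1/2.\end{cases}$$

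Theorem 3.2 follows from the classical trapping argument. Subsections 3.1–3.3 prove Theorem 3.1.

### 3.1. The critical value

Call a site $x\in L\mathbb Z$ *$(L,\eta)$-good* if the trajectory from $x$ hits $x+2L$ before $x-12L$ with $P$-probability at least $1-\eta$.

**Lemma 3.3.** *Let $\epsilon,\eta>0$. There is $c_\epsilon>0$ such that, for large $L$, one of the following holds: each site is $(L,\eta)$-good at $\phi+2\epsilon$ with probability at least $1-L^{-c_\epsilon}$, or the mirror statement holds at $\phi-2\epsilon$.*

*Proof. The medium.* Let $G_x$ be the event that the trajectory from $x$ leaves $[x-10L,x+10L]$ on the right with $P$-probability at least $1/2$. Exit occurs almost surely, by Lemma A.2. After a reflection, we may assume $\mathbb P(G_0)\ge1/2$ at $\phi$.

Make the variables $U_k$ periodic with period $d=30L$, and extend $Q$ by $Q(1)$ beyond $1$. The event $A=\bigcup_{x\in\mathbb Z}G_x$ is increasing and cyclically invariant. Put $p(t)=\mathbb P(U+t\mathbf 1\in A)$.

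The function $p$ is Lipschitz. Its derivative is almost everywhere the sum of the $d$ influences, where the influence of a coordinate is the measure of the fibres on which the indicator is not constant. By [4], a set of measure $p$ in $[0,1]^d$ has an influence at least $cp(1-p)(\log d)/d$. Symmetry therefore gives $p'\ge cp(1-p)\log d$.

Since $Q(u+t)\le Q(u)+Ct$, it follows that $\mathbb P(A^c)\le L^{-c\epsilon}$ at $\phi+\epsilon$. Apply Harris's inequality to the thirty arcs of length $L$. With probability at least $1-L^{-c\epsilon/30}$, the event $G_x$ holds at $\phi+\epsilon$ for some $x\in[0,L)$. This last event involves fewer than $d$ sites, so the bound also holds in the original medium.

*The noise.* Freeze such a medium and such an $x$. Let $n$ be large. Choose $n'=Cn$ so that, with probability tending to one as $n\to\infty$, every trajectory moves by at most $n'$ during $[0,n+1]$. We take $L\ge2n'$.

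For $t\ge s+1$, let $\phi^*(s,t,y)$ be the unique effect for which $\Phi_{s,t}(x+n')=y$. Its derivative in a direction $h$ of the noise is $-\int j\,dh$, where
$$j(r)=\frac{J_r\mathbf 1_{[s,t]}(r)}{\int_s^tJ_u\,du},\qquad J_r=\exp\int_r^ta'(X_u)\,du .$$
As $\log J$ is Lipschitz, $j$ is a probability density bounded by $C$. For a large finite $T$, define
$$\Theta_s=\min_{s+1\le t\le s+T}\max\Big\{\phi^*(s,t,x+10L),\ \max_{s+1\le u\le t}\phi^*(s,u,x-10L)\Big\},\qquad F=\frac1n\int_0^n\Theta_s\,ds .$$

We claim that $\operatorname{Var}F\to0$ as $n\to\infty$, uniformly in $a,L,T$. By approximation, it suffices to take the extrema over finite sets of times measured from $s$. The negative gradient $\bar j$ of $F$ is then again a probability density bounded by $C$. Stationarity gives $e(r):=E\bar j(r)\le1/n$.

Let $W^\rho$ be a $\rho$-correlated copy of $W$. The Gaussian covariance formula [5] reads
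$$\operatorname{Var}F=H(2H-1)\int_0^1\!\!\iint|r-r'|^{-\gamma}\,E\big[\bar j(r;W)\,\bar j(r';W^\rho)\big]\,dr\,dr'\,d\rho .$$
The region $|r-r'|>R$ contributes at most $CR^{-\gamma}$. By hypercontractivity, the expectation is at most $C(e(r)e(r'))^{1/(1+\rho)}$. So the remaining region contributes at most
$$CR^{1-\gamma}\int_0^1n^{-(1-\rho)/(1+\rho)}\,d\rho .$$
Letting $n\to\infty$ and then $R\to\infty$ proves the claim.

Comparison with the trajectory from $(0,x)$ gives $P(F\le\phi+\epsilon)\ge1/3$ for large $n$ and $T$. Hence $F<\phi+2\epsilon$ with probability tending to one, and in that case some $\Theta_s<\phi+2\epsilon$. By a second comparison, the trajectory from $(0,x+2n')$ at $\phi+2\epsilon$ leaves on the right with probability at least $1-\eta$, once $n$ is large. Thus the site $2L$ is good. ∎

The next lemma joins local exits together despite the memory of the noise.

**Lemma 3.4.** *There is $C_0$ with the following property. Let $L$ be large, $1/\log L\le\epsilon\le1$, $k=\lceil C_0\epsilon^{-2/\gamma}\rceil$ and $k^3L\le|I|\le L^2$. Suppose that all sites within distance $|I|$ of $I$ are $(L,k^{-6})$-good at $\phi$. Then, at $\phi+2\epsilon$,*
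$$K^-(I)\ge c\min\Big(\frac{|I|}{k^2L},L^\gamma\Big),\qquad K^+(I)\le C\log L+\max_JK^+(J),$$
*where $J$ ranges over the intervals of length $3k^2L$ in that neighborhood.*

*Proof.* Put $R=kL$. By Lemma A.2, any interval of length $14L$ is left by time $T_0=e^{CL^\gamma}$, except with probability $e^{-L^\gamma}$.

Let $\Omega$ be the event that, on $[0,T_0^2]$, we have $|\dot S^R|\le\epsilon$ and $W$ oscillates by at most $R$ over each period of length $R$. By (2), $P(\Omega^c)\le e^{-L^\gamma}$ if $C_0$ is large. On $\Omega$, the flow driven by $Z^R$ at $\phi+\epsilon$ lies between the original flows at $\phi$ and $\phi+2\epsilon$.

Let $D_{x,i}$ be the event that, for some $s\in[iR,(i+1)R]$, this $Z^R$-flow started at $(s,x+L)$ fails to hit $x+2L$ before $x-12L$ within time $2T_0$. Compare with the trajectories started at $x$ at the $Ck$ points of a time grid of mesh $cL$. For a good site $x$, this gives $P(D_{x,i})\le Ck^{-5}$. The event $D_{x,i}$ is decreasing and independent of $\mathcal F_{(i-1)R}$.

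Now divide an original trajectory $X$ at $\phi+2\epsilon$ into steps. A step starting at $(\sigma,y)$ ends on reaching $y\pm k^2L$, or after time $5k^2T_0$. Let $\sigma'$ be the first multiple of $R$ after $\sigma+R$, and let
$$\tau_x=\inf\{t\ge\sigma':X_t\ge x+L\}.$$
Suppose $iR\ge\sigma'$. Given $\mathcal F_{(i-1)R}$, the event $\{\tau_x<(i+1)R\}$ is increasing. Harris's inequality yields
$$P\big(iR\le\tau_x<(i+1)R,\ D_{x,i}\mid\mathcal F_\sigma\big)\le Ck^{-5}\,P\big((i-1)R<\tau_x<(i+1)R\mid\mathcal F_\sigma\big).$$
The probabilities on the right sum to at most $2$ over $i$.

On $\Omega$, the path moves by at most $CR$ before $\sigma'$. If none of the events on the left occurs, it then climbs through at most $2k^2$ successive sites to $y+k^2L$, staying above $y-CR-14L$. Say that a step *fails* if it does not end at $y+k^2L$, although the conditions defining $\Omega$ hold up to its end. Each step fails with conditional probability at most $Ck^{-3}\le1/100$.

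Put $n_0=|I|/(2k^2L)$. Apply Azuma's inequality after each number of steps between $n_0$ and $5n_0$. Except with probability
$$\beta=Ce^{-cn_0}+e^{-L^\gamma},$$
a trajectory starting at a given point of $I$ reaches the right end within $5n_0$ steps, without going $|I|/2$ below its starting point.

Suppose that $I$ is crossed to the left, and that $W$ oscillates by at most $|I|/4$ in unit time. Then the trajectory started at the midpoint at some integer time exits on the left. Hence $\pi^-_t(I)\le Ct\beta$ for $t\ge1$, which proves the first bound.

Let $t_*=L\exp(\max_JK^+(J))$. By Lemma A.2(i), with probability tending to one, every $J$ is crossed in every period of length $t_*$ within $[0,5n_0t_*]$. Each step then lasts at most $t_*$, which proves the second bound. ∎

We say that $(\mathrm P_+)$ holds at $\phi$ if, for some $c>0$ and as $L\to\infty$,
$$m^+_\phi(L)=L^{o(1)},\qquad m^-_\phi(L)\ge L^c .$$
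Its mirror image is $(\mathrm P_-)$.

**Proposition 3.5.** *There is $\phi_c\in\mathbb R$ such that $(\mathrm P_+)$ holds for all $\phi>\phi_c$ and $(\mathrm P_-)$ holds for all $\phi<\phi_c$.*

*Proof. Step 1: a dichotomy at each scale.* Fix $\epsilon>0$. Apply Lemmas 3.3 and 3.4 with $\epsilon/4$, and bound $\max_JK^+(J)$ by Lemma A.3. We obtain $\theta\in(0,\gamma/2]$ such that, for every $\phi$ and all large $L$, either
$$m^+(L^{1+\theta})\le(\log L)^2m^+(L)\quad\text{and}\quad m^-(L^{1+\theta/2})\ge L^{\theta/3}\qquad\text{at }\phi+\epsilon, \tag{3}$$
or the mirror statement holds at $\phi-\epsilon$.

*Step 2: seeds exist.* Put $\alpha=\theta^2/100$. Call $L$ a *right seed* if
$$m^-(L)\ge L^\alpha m^+(L^{1+\alpha}).$$
Fix $\phi_0$. We claim that there are arbitrarily large right seeds at $\phi_0+2\epsilon$, or arbitrarily large left seeds at $\phi_0-2\epsilon$.

Suppose not. Let $u=\max(m^+_{\phi_0},m^-_{\phi_0})$ and $\ell=L^{1+\theta/2}$, so that $\ell^{1+\alpha}\le L^{1+\theta}$. Apply Step 1 at $\phi_0+\epsilon$. In the first alternative,
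$$m^-_{\phi_0}(\ell)\le m^-_{\phi_0+2\epsilon}(\ell)\le\ell^\alpha m^+_{\phi_0+2\epsilon}(L^{1+\theta})\le L^{2\alpha}u(L).$$
In the second, $m^-_{\phi_0}(\ell)\le(\log L)^2u(L)$ directly. The mirror argument bounds $m^+_{\phi_0}(\ell)$. Thus $u(L^{1+\theta/2})\le L^{2\alpha}u(L)$ for all large $L$, and iteration gives $u(L)\le CL^{\theta/25}$.

Now apply Step 1 at $\phi_0$, and assume by symmetry that (3) holds. Then
$$L^{\theta/3}\le m^-_{\phi_0+2\epsilon}(\ell)\le\ell^\alpha u(L^{1+\theta})\le CL^{\theta/5},$$
a contradiction.

*Step 3: seeds propagate.* Let $L$ be a large right seed at $\phi$. Put
$$j=L^{\alpha/2},\qquad\lambda=j(L+1),\qquad w=Cj\,m^+(L^{1+\alpha}),\qquad\Lambda=L^{\log L}.$$
Except with probability $C\Lambda2^{-j}$, two properties hold throughout $[-100\Lambda,100\Lambda]$:

- Every interval of length $3\lambda$ has $K^+\le w$, by Lemma A.3(ii).
- Every interval of length $\lambda$ has $K^-\ge m^-(L)\ge10w$, since it contains $j$ independent intervals of length $L$.

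Let $L^4\le\ell\le\Lambda$. Lemma A.4(ii) gives $K^+([0,\ell])\le3w\le L$. It also shows that all sites of $[-2\Lambda,2\Lambda]$ are $(\sqrt\ell,e^{-w})$-good. Apply Lemma 3.4 at scale $\sqrt\ell$, with $1/\log L$ in place of $\epsilon$. At $\phi+2/\log L$ we get
$$m^+(\ell)\le L,\qquad m^-(\ell)\ge\ell^{\gamma/4}\qquad(L^4\le\ell\le\Lambda). \tag{4}$$

In particular, $L^{100/\gamma}$ is a right seed there. Iterate with $L_{n+1}=L_n^{100/\gamma}$. The total increase in the effect is $O(1/\log L)$. Every large $\ell$ belongs to some $(\Lambda_{n-1},\Lambda_n]$, and then $L_n^4\le\ell$ and $L_n=\ell^{o(1)}$. So (4) gives $(\mathrm P_+)$ at $\phi+\epsilon$.

*Step 4.* For all $\phi_0$ and $\epsilon$, we have shown that $(\mathrm P_+)$ holds at $\phi_0+3\epsilon$ or $(\mathrm P_-)$ holds at $\phi_0-3\epsilon$. Both properties are monotone in the effect. If $\phi>\sup|Q|$, then $m^+(L)=O(\log L)$, so $(\mathrm P_-)$ fails. Likewise $(\mathrm P_+)$ fails for $\phi<-\sup|Q|$. Take $\phi_c=\inf\{\phi:(\mathrm P_+)\text{ holds}\}$. ∎

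### 3.2. Tails of the crossing times

Fix $\phi>\phi_c$. We say that $(\mathrm T_s)$ holds if, for all large $\Delta$ and all $1\le L\le e^\Delta$,
$$\mathbb P\big(K^+([0,L])>6\Delta\big)\le Le^{-s\Delta}.$$
With Brownian noise and a drift of both signs, this fails for large $s$. We shall prove it for every $s$.

A *$\Delta$-cut* is an interval $[x,y]$ with $K^+([x,y])\le\Delta$ that has two disjoint end pieces $[x,x']$ and $[y',y]$, both with $K^-\ge10\Delta$.

**Lemma 3.6.** *Let $b\ge1/\gamma$. Suppose that for every $A$ there is $M\ge1$ such that, for large $\Delta$ and $\ell=M\Delta^b$, the interval $[0,\ell]$ contains a $\Delta$-cut with probability at least $1-e^{-A\ell^\gamma}$. Then $(\mathrm T_s)$ holds for some $s>0$. If $b=1/\gamma$, it holds for every $s$.*

*Proof.* Write $V_\Delta(I)=-\log\pi^+_{e^\Delta}(I)$, and let $I'=[0,6\cdot2^b\ell]$. By Lemma A.2(iii), for large $\Delta$,
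$$V_\Delta(I')\le C_1\ell^\gamma, \tag{5}$$
with $C_1$ independent of $M$. Fix $s_*\ge1$, and take $A=2s_*(C_1+1)$ with its corresponding $M$. We propagate the estimate
$$\mathbb P\big(V_\Delta([0,6\ell])>z\big)\le e^{-sz}\quad(z\ge\log2),\qquad\text{where }\Delta^{-1/2}\le s\le s_*. \tag{6}$$

To start, take $\Delta$ large. By $(\mathrm P_+)$, $m=m^+(6\ell)=\Delta^{o(1)}$. By Lemma A.2(ii), $V_\Delta>z\ge\log 2$ implies $V_{\Delta/2}>z+\Delta/4$. In view of (5), only $z\le C_1\ell^\gamma$ matters. Lemma A.3(ii) bounds the probability by $2^{1-(z+\Delta/4)/(Cm)}$. This gives (6) with $s=\Delta^{-1/2}$.

Assume (6). Cover $I'$ by consecutive slots of length $\ell$, with one extra slot at each end. The number of slots is bounded. Except with probability $Ce^{-A\ell^\gamma}$, each slot contains a cut $[x_i,y_i]$.

The intervals $I_i=[y_i',x_{i+1}']$ are pairwise disjoint and have length at most $2\ell$. Apply Lemma A.4(i) to the chain that alternates between the cuts and the $I_i$. It gives
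$$V_{\Delta+C}(I')\le C+\sum_iV_\Delta(I_i).$$
There are at most $\Delta^C$ choices of endpoints. For each fixed choice, the summands are independent, satisfy (6), and are at most $\Delta^C$. Summing over their integer parts shows that the right side exceeds $y$ with probability at most $\Delta^Ce^{-s(y-C)}$.

By Lemma A.2(ii), $V_{2\Delta}(I')>z\ge\log2$ implies $V_{\Delta+C}(I')>z+\Delta-C\log\Delta$. Therefore
$$\mathbb P\big(V_{2\Delta}(I')>z\big)\le e^{-s(z+\Delta/2)}\qquad(\log2\le z\le C_1\ell^\gamma). \tag{7}$$
For larger $z$ the probability is zero, by (5). Thus (6) holds at $2\Delta$ with
$$s'=\min\Big\{s_*,\ s\Big(1+\frac{\Delta}{2C_1\ell^\gamma}\Big)\Big\}.$$
The exponent never decreases. If $b=1/\gamma$, then $\Delta/\ell^\gamma=M^{-\gamma}$ is constant, so the exponent eventually reaches $s_*$.

Finally, let $\Delta$ belong to this doubling sequence and let $L\le e^\Delta$. By (7) and the hypothesis, two properties hold except with probability $CLe^{-s\Delta/4}$: every subinterval of $[0,L]$ of length at most $6\ell$ has $K^+\le\Delta$, and every one of length $2\ell$ has $K^-\ge10\Delta$. Lemma A.4(ii) then gives $K^+([0,L])\le3\Delta$. Round a general $\Delta$ up to the sequence. Since $s_*$ was arbitrary, both assertions follow. ∎

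By $(\mathrm P_+)$ and Harris's inequality, an interval of a suitable length $\Delta^{C}$ is a $\Delta$-cut with probability at least $1/8$. Independent trials verify the hypothesis of Lemma 3.6 for large $b$, because $\gamma<1$. Hence
$$(\mathrm T_s)\text{ holds for some }s>0. \tag{8}$$
To reach $b=1/\gamma$, we need the exact order of the cost of going backwards.

**Lemma 3.7.** *There are $\theta,c>0$ such that, for all large powers $\ell$ of $2$,*
$$\mathbb P\big(K^-([0,\ell])<\theta\ell^\gamma\big)\le e^{-c\ell^\gamma}.$$

*Proof.* Choose $\epsilon>0$ with $\phi-2\epsilon>\phi_c$. Let $\mathcal D_j$ be the dyadic subintervals of $[0,\ell]$ of length $r_j=2^{-j}\ell$. Stop at a level $J$ with $r_J\asymp\ell^{(1-\gamma)/2}$, and call its intervals *leaves*.

*The medium.* By (8), there is $s'>0$ such that $\mathbb Ee^{s'K^+(I)}\le\ell^C$ for all these intervals. Alternate intervals of one level are independent. So, for any fixed $\theta>0$, except with probability $e^{-c\ell^\gamma}$,
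$$\sum_{I\in\mathcal D_j}K^+(I)\le\theta\ell^\gamma+C2^j\log\ell\qquad(0\le j\le J). \tag{9}$$

Call a leaf *regular* if it has $K^+\le\log^2\ell$ at $\phi$, and $K^-\ge\ell^{c_1}$ at $\phi-2\epsilon$. For small $c_1$, this has probability tending to one, by (8) and by $(\mathrm P_+)$ applied to disjoint subintervals. Thus at least half the leaves are regular, except with probability $e^{-c2^J}\le e^{-c\ell^\gamma}$. Freeze a medium satisfying this and (9).

*Encoding a crossing.* Put $T=e^{\theta\ell^\gamma}$ and $t(I)=\ell^2e^{K^+(I)}$. By Lemma A.2(i), with probability tending to one, every dyadic $I$ has a right crossing in every period of length $t(I)$ within $[0,T]$. Work on this event, and suppose that $[0,\ell]$ has a left crossing within $[0,T]$.

Select nested time intervals $\sigma(I)$ during which this trajectory crosses $I$ while staying inside it. At each level they are ordered and have disjoint interiors. Moreover $|\sigma(I)|\le t(I)$.

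Record the integer parts of their endpoints down to level $j$, together with at most one marked unit time interval meeting each $\sigma(I)$. Choose the data for each child given those of its parent. By (9), the number $\mathcal N_j$ of possible records satisfies
$$\log\mathcal N_j\le C(j+1)\theta\ell^\gamma+C2^j\log\ell. \tag{10}$$

*Removing the slow noise.* Put $S_0=S^{r_0}$ and $S_j=Z^{r_{j-1}}-Z^{r_j}$, and let $\epsilon_j=\epsilon/(2(j+1)^2)$. Call $[n,n+1]$ *bad at level $j$* if
$$\sup_{[n,n+1]}|\dot S_j|>\epsilon_j\qquad\text{or}\qquad\operatorname*{osc}_{[n,n+r_j]}Z^{r_j}>r_j/2 .$$
By (2), this has probability at most $e^{-c\epsilon_j^2r_j^\gamma}$. For $j\ge1$, such events are independent at spacing $4r_j$.

Call $I\in\mathcal D_j$ *spoiled* if $\sigma(I)$ meets an interval that is bad at level $j$. Call it *clean* if neither it nor any ancestor is spoiled. A clean $I$ has $|\dot S^{r_j}|\le\epsilon$ on $\sigma(I)$, and hence $|\sigma(I)|\ge cr_j$.

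Suppose that at least $2^j/(10(j+1)^2)$ intervals of level $j$ are spoiled but have no spoiled ancestor. Mark a bad time in each. If $j\geq1$, their parents are clean and last at least $cr_j$, so a fixed fraction of the marks are $4r_j$ apart. If $j=0$, there is only one mark. The probability of this situation is thus at most
$$\mathcal N_j\exp\big(-c\epsilon^2(j+1)^{-6}\,2^jr_j^\gamma\big).$$
Now $2^jr_j^\gamma=2^{j(1-\gamma)}\ell^\gamma$, and $r_j^\gamma$ is at least a fixed power of $\ell$. By (10), for small $\theta$ the sum of these bounds over $j$ tends to zero. Outside these events, at least three quarters of the leaves are clean.

*The leaves.* At least $2^J/4$ leaves are now both clean and regular. Each is crossed to the left, during $\sigma(I)$, by the flow driven by $Z^{r_J}$ at $\phi-\epsilon$.

For a regular leaf and a fixed period of length $t(I)+2$, such a crossing has probability at most $e^{-\ell^{c_2}}$. To see this, compare with the original flow at $\phi-2\epsilon$, and use (2) and Lemma A.2(ii). A fixed fraction of these periods are more than $r_J$ apart, so the corresponding events are independent. The total probability is at most
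$$2^{2^J}\mathcal N_J\exp(-c2^J\ell^{c_2}),$$
which tends to zero by (10). Hence $\pi^-_T([0,\ell])<1/2$. ∎

**Proposition 3.8.** *If $\phi>\phi_c$, then $(\mathrm T_s)$ holds for every $s$.*

*Proof.* Choose a power $\lambda\asymp\Delta^{1/\gamma}$ of $2$ with $\theta\lambda^\gamma\ge10\Delta$. By (8) and Lemma 3.7, $[0,3\lambda]$ is a $\Delta$-cut except with probability $e^{-c\Delta}$. By independence, $[0,M\Delta^{1/\gamma}]$ contains no cut with probability at most $e^{-cM\Delta}$. Since $\gamma<1$, this is at most $e^{-AM^\gamma\Delta}$ for large $M$. Apply Lemma 3.6 with $b=1/\gamma$. ∎

### 3.3. The speed

*Proof of Theorem 3.1.* By reflection, take $\phi>\phi_c$. We apply Lemma A.4(ii) on $[-T^2,T^2]$ with
$$w=\log^2T,\qquad u=0.06\log T,\qquad\lambda=(\log T)^C .$$
Its hypotheses fail with probability $O(T^{-5})$, by Proposition 3.8 and by $(\mathrm P_+)$ applied to independent subintervals.

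Put $D=\lambda+2$ and $t_0=T^{1/10}$. Except with probability $O(T^{-5})$, the following holds for all trajectories in $[-T^2/2,T^2/2]$, up to time $T^2$:
$$\text{they never fall back by }D,\text{ and they advance by at least }4D\text{ in any period of length }t_0. \tag{11}$$
By monotonicity, this estimate is locally uniform in $\phi>\phi_c$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to the expectations below.

*The mean.* Let $g(t)=\mathbb EX(t)$, which is Lipschitz in $t$. Let $x_1-D-1$ be the least integer exceeding $\max_{[0,T]}X$. Given $W$, the variables $\omega_k$ with $k\ge x_1-D$ are i.i.d. and independent of the path up to time $T$.

Let $S\le T\le t$, and stop trajectories when they go $D$ below their starting point. It follows that $\Phi_{t,t+S}(x_1)-x_1$ has the same law as $X(S)$. On (11), no stopping occurs, and
$$X(T)\le x_1\le X(T)+2D+2\le X(T+t_0).$$
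Compare $X$ with the trajectories from $(T,x_1)$ and from $(T+t_0,x_1)$. This gives
$$|g(T+S)-g(T)-g(S)|\le CT^{1/10}.$$
The limit $\lim_k2^{-k}g(2^kT)$ therefore exists. It is additive and locally bounded in $T$, hence equal to $v(\phi)T$ for some $v(\phi)$. Moreover,
$$|g(T)-v(\phi)T|\le CT^{1/10}. \tag{12}$$
By (11), $g(T)\ge cT^{9/10}$, so $v(\phi)>0$. The function $v$ is a locally uniform limit of continuous nondecreasing functions, and so is continuous and nondecreasing.

*Convergence.* Fix $n$, and iterate the restart over $n$ consecutive periods of length $T$. Let $Y_0,\dots,Y_{n-1}$ be the stopped displacements. On (11),
$$X(nT)\le\sum_iY_i+CnD.$$
Given $W$, the $Y_i$ are independent, and the law of $Y_i$ depends only on the increments in period $i$. Lemma A.1 gives $\operatorname{Var}\sum_iY_i\le Cn^{2-\gamma}T^2$. Therefore
$$\limsup_{t\to\infty}\mathbb E\big(X(t)/t-v\big)^+\le Cn^{-\gamma/2}.$$
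Let $n\to\infty$. Together with (12), this proves convergence in $L^1$.

*Strict monotonicity.* Put $\rho=1+T^{-1/2}$ and $\nu=\rho^H-1$. The process $\widetilde W_t=\rho^{-H}W_{\rho t}$ is an fBm. Define
$$\zeta_t=\widetilde W_t-\int_{t-1}^t\widetilde W_s\,ds,\qquad Y_t=X(\rho t)-\nu\zeta_t .$$
Then
$$dY_t=\Big[\rho\big(a(Y_t+\nu\zeta_t)+\phi\big)+\nu(\widetilde W_t-\widetilde W_{t-1})\Big]dt+d\widetilde W_t .$$
Except with probability $O(T^{-5})$, all unit-time oscillations of $\widetilde W$ on $[-1,T]$ are at most $\log T$. For fixed $\epsilon>0$ and large $T$, the bracket is then at most $a(Y_t)+\phi+\epsilon$, and $|\nu\zeta|\le1$.

Comparison gives $g_\phi(T+\sqrt T)\le g_{\phi+\epsilon}(T)+C$. By (12),
$$v(\phi)(T+\sqrt T)\le v(\phi+\epsilon)\,T+CT^{1/10}.$$
Since $v(\phi)>0$, this forces $v(\phi+\epsilon)>v(\phi)$. ∎

### 3.4. The case $H\le1/2$

*Proof of Theorem 3.2.* By reflection, it suffices to show that $\mathbb P(X(T)>\delta T)\to0$ for each $\delta>0$.

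Let $H<1/2$, so that $\gamma>1$. Choose $b>0$ with $\mathbb P(\omega_0+\phi\le-b)>0$. With probability tending to one, $[0,\sqrt T]$ contains an interval of length $\ell=c\log T$ on which $a+\phi\le-b$. Crossing it requires $W_t-W_s\ge\ell+b(t-s)$ for some $s<t\le T$. Split according to $\lfloor s\rfloor$ and the dyadic size of $t-s$. The probability is at most
$$CT\sum_{i\ge0}e^{-c(2^i\ell)^\gamma}\longrightarrow0 .$$

Let $H=1/2$, and let $\mathcal I$ be the Cramér rate function of $-2(\omega_0+\phi)$. Since $\mathbb Ee^{-2(\omega_0+\phi)}>1$, there are $y,y'$ with $\mathcal I(y)<y'<y$. Consider disjoint intervals of length $(\log T)/y'$ in $[0,\delta T]$. By Cramér's theorem, with probability tending to one, the potential $-2\int(a+\phi)$ rises by at least $(1+c)\log T$ across one of them, say $[x,z]$.

By the scale function formula, a path from $x+1$ reaches $z$ before $x$ with probability at most $CT^{-1-c}$. The expected number of passages from $x$ to $x+1$ by time $T$ is $O(T)$. The claim follows. ∎

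## 4. Consequences for the estimators

Return to (1), with i.i.d. effects of density $f$ and a medium shared by all subjects. For a probability density $\mathcal K$, the kernel estimator of [11] is
$$\widehat f_h(x)=\frac1{Nh}\sum_{i=1}^N\mathcal K\Big(\frac{x-\widehat\phi_{i,T}}h\Big).$$
Let $r_i$ and $\widehat r_i$ be the ranks of $\phi_i$ and $\widehat\phi_{i,T}$, divided by $N$.

**Corollary 4.1.** *Assume $\mathbf A_1$ and $\mathbf A_2$. Let $N,T\to\infty$ and $h\to0$, with no relation between them.*

*(i) If $H>1/2$, then $\mathbb E|\widehat r_1-r_1|\to0$. Moreover, $v(\phi_1)$ has no atoms, and in probability*
$$\sup_x\Big|\int_{-\infty}^x\widehat f_h-\mathbb P\big(v(\phi_1)\le x\big)\Big|\longrightarrow0 .$$

*(ii) If $H\le1/2$, $\omega_0$ is not constant and $p=\int_{\mathcal J_H}f>0$, then $\int_{-\delta}^\delta\widehat f_h\ge p-o_{\mathbb P}(1)$ for every $\delta>0$. In particular, $\widehat f_h$ does not converge in $L^1$ to any density.*

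*Proof.* In case (i), $\phi_1\ne\phi_c$ almost surely, so $\widehat\phi_{1,T}\to v(\phi_1)$ in probability. Since $v$ is strictly increasing, $v(\phi_1)$ has no atoms, and the probability that two given subjects are wrongly ordered tends to zero. That probability bounds $\mathbb E|\widehat r_1-r_1|$.

By exchangeability and the law of large numbers for the $v(\phi_i)$, the measure $\widehat f_h(x)\,dx$ converges weakly, in probability, to the law of $v(\phi_1)$. The limiting distribution function is continuous, which gives uniformity.

In case (ii), apply the same argument to the subjects with $\phi_i\in\mathcal J_H$, using Theorem 3.2. ∎

## 5. Concluding remarks

In media satisfying $\mathbf A_1$ and $\mathbf A_2$, the restriction $H>1/2$ of [11] marks a phase transition. Above it, ignoring the unknown drift changes the effects only by a deterministic, strictly increasing transformation, so their order is recovered. At or below it, a nondegenerate medium collapses an interval of effects to a single limit.

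The function $v$ depends on the law of the medium, so Corollary 4.1 does not recover $f$ itself. We have not determined the behavior at $\phi_c$, or whether $v$ is continuous across it. The Lipschitz condition in $\mathbf A_2$ is used only in the first half of Lemma 3.3. It would be interesting to remove it, and to identify the fluctuations of $X(T)$ around $v(\phi)T$.

## Appendix A.

Here $H>1/2$. Where the sign is omitted from $\pi$, $K$ or $m$, either sign may be used.

**Lemma A.1.** *Let $F,G$ be functions of the increments of $W$ on two periods of length $t$ at distance at least $gt$, where $g\ge1$. Put $\rho=Cg^{-\gamma}$. Then*
$$|\operatorname{Cov}(F,G)|\le\rho\|F\|_2\|G\|_2,\qquad E|FG|\le\|F\|_{1+\rho}\|G\|_{1+\rho}.$$
*If the event $A_i$ depends on the increments on $[2it,(2i+1)t]$, then*
$$P\Big(\bigcap_{i=1}^nA_i\Big)\le\prod_{i=1}^nP(A_i)^{cn^{\gamma-1}}.$$

*Proof.* By scaling, take $t=1$. The spectral density of the increments is a multiple of $|\xi|^{1-2H}$. Let $f$ be a step function on $[0,1]$ and let $h\in C^1[0,1]$. Extending $h$ with compact support and applying the Cauchy–Schwarz inequality in frequency gives
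$$\Big|\int fh\Big|\le C\|h\|_{C^1}\Big\|\int f\,dW\Big\|_2 .$$
Apply this in each variable of the covariance kernel $H(2H-1)|r-r'|^{-\gamma}$. It shows that linear functionals of the two periods have correlation at most $Cg^{-\gamma}$. The covariance bound follows from the Wiener chaos expansion.

The other two bounds follow from [7, Theorem 1]: if the covariance of jointly Gaussian vectors $\xi_i$ is at most $q$ times its block diagonal, then $E\prod_i|F_i(\xi_i)|\le\prod_i\|F_i(\xi_i)\|_q$. Here $q=1+\rho$ and $q=1+C\sum_{i\le n}i^{-\gamma}$, respectively. Martingale approximation reduces both cases to finite dimensions. ∎

**Lemma A.2.** *For every medium, every interval $I$ and every $n\ge1$:*

*(i) if $\pi_t(I)\ge1/3$, then $\pi_{nt}(I)\ge1-Ce^{-cn^\gamma}$;*

*(ii) if $\pi_t(I)\ge e^{-V}$ with $V\ge1$, then $\pi_{nt}(I)\ge\min(1/2,\ cnV^{-1/\gamma}e^{-V})$;*

*(iii) $\pi_{|I|}(I)\ge e^{-C|I|^\gamma}$ and $K(I)\le C|I|^\gamma$.*

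*Proof.* Part (i) is the last assertion of Lemma A.1, applied to the absence of crossings.

For (ii), write $p=\pi_t(I)$ and take $k$ periods separated by $CV^{1/\gamma}t$. By Lemma A.1, any two of them both contain crossings with probability at most $2p^2$. By the second moment inequality, a crossing occurs with probability at least $kp/(1+2kp)\ge\min(kp,1)/3$. Part (i) raises $1/3$ to $1/2$ at the cost of a constant factor in time.

For (iii), the event $\pm W_{|I|}\ge C|I|$ forces a crossing. Then apply (ii). ∎

**Lemma A.3.** *(i) Let $I$ be the union of adjacent intervals $I_1,\dots,I_j$, and put $K_i=K(I_i)$. Then $\pi_t(I)\ge e^{-C\sum K_i}$ for $t=C\sum e^{K_i}$, and $K(I)\le C\sum K_i$.*

*(ii) Put $m=m(L)$. With probability at least $1-2^{-j}$, we have $\pi_{Cje^m}([0,L])\ge e^{-Cjm}$ and $K([0,L])\le Cjm$.*

*Proof.* We treat right crossings.

(i) Let $I_i=[x,y]$ and $t_i=e^{K_i}$. With probability at least $3/4$, every trajectory moves by at most $1$ over each cell of a grid of mesh $c/t_i$ on $[0,t_i+1]$. So, for some two grid times $s\le s'$,
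$$P\big(\Phi_{s,s'}(x+1)\ge y-1\big)\ge ct_i^{-4}.$$
An advance by $1$ in unit time has probability at least $c$. Harris's inequality gives a deterministic $t_i'\le t_i+3$ with $P(\Phi_{0,t_i'}(x)\ge y)\ge e^{-CK_i}$. Concatenate these increasing events, and apply Harris's inequality and Lemma A.2(ii).

(ii) Let $x_0=-1$, and let $x_{i+1}$ be the least integer at least $x_i+2$ with $K([x_i+1,x_{i+1}])>m$. The gaps are i.i.d., and each is at most $L+1$ with probability at most $1/2$. Thus $x_j>L$ with probability at least $1-2^{-j}$. In that case $[0,L]$ is covered by at most $2j$ adjacent intervals with $K\le\max(m,C)$. Apply (i). ∎

**Lemma A.4.** *(i) Let $I_1,\dots,I_j$ have increasing endpoints and nondegenerate overlaps $G_i=I_i\cap I_{i+1}$. Then*
$$\pi^+_{jt}\Big(\bigcup_iI_i\Big)\ge\prod_i\pi^+_t(I_i)\prod_i\big(1-\pi^-_{jt}(G_i)\big).$$

*(ii) Let $w$ be large, $1\le u\le w$ and $3\lambda\le|I|\le e^w$. Suppose that all subintervals of $I$ of length $3\lambda$ have $K^+\le u$, and all those of length $\lambda$ have $K^-\ge10w$. Then $K^+(I)\le3w$.*

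*Moreover, with $P$-probability at least $1-e^{-w}$, the following holds up to time $e^{3w}$. Every trajectory in $I$, while at distance at least $3\lambda$ from the ends, never falls back by $\lambda+1$. Its integer part grows by at least $\lambda$ in each period of length $e^uw^{2/\gamma}$.*

*Proof.* (i) Suppose that each $I_i$ is crossed during $[(i-1)t,it]$, and that no $G_i$ is crossed to the left during $[0,jt]$. A trajectory that has reached the right end of $I_i$ then stays above the left end of $I_{i+1}$. It therefore lies above the next crossing and reaches the right end of $I_{i+1}$. All these events are increasing, so Harris's inequality applies.

(ii) By Lemma A.2(ii), an interval with $K^-\ge10w$ has $\pi^-_{e^{3w}}\le e^{-3w}$. Combine this with Lemma A.2(i) and a union bound. With probability at least $1-e^{-w}$, up to time $e^{3w}$:

- no subinterval of length $\lambda$ is crossed to the left;
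- each subinterval of length $3\lambda$ is crossed to the right in every period of length $e^uw^{2/\gamma}$.

A trajectory starting such a period at $y$ stays above $\lfloor y\rfloor-\lambda$. By comparison, it reaches $\lfloor y\rfloor+2\lambda$, and so ends above $\lfloor y\rfloor+\lambda$. Finally, the argument of (i) gives a crossing of $I$ within time $|I|e^uw^{2/\gamma}\le e^{3w}$. ∎
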